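# HOW MANY CLASSES CAN A ν-K-SVCR SEPARATE? AN EXACT THRESHOLD

Claude

*Autonomous unpublished manuscript*

Each machine of the ν-K-SVCR algorithm separates two classes and keeps all but a fraction ν of the remaining examples in a tube between them. We ask how many classes can be handled in this way in a feature space of dimension $d$. For ν = 0 the number is at most $2^d$, by a theorem of Danzer and Grünbaum. We prove that it stays bounded when $\nu<d/(d^2-d+1)$ and is unbounded when $\nu>d/(d^2-d+1)$. Geometrically, every large finite set in $R^d$ contains two points such that each slab bounded by parallel hyperplanes through them misses, asymptotically, at least this fraction of the set, and the constant is best possible in every dimension. For the optimal solutions of the ν-K-SVCR training problem, we show that the corresponding threshold is $(1+o(1))/d$.

*Keywords:* Multi-class classification; ν-K-SVCR; Antipodal sets; Capacity

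## 1 INTRODUCTION

A decomposition scheme for multi-class classification determines which data sets its machines can fit. The one-against-one scheme asks only that every two classes be linearly separable, which is possible for any number of classes even on a line. The expressive power of this and other standard schemes is compared in [4], and multi-class support vector machines are connected with Tverberg's theorem in [13].

The one-versus-one-versus-rest scheme K-SVCR [1] asks for more: the machine for two classes must also place the other classes in a tube between them. Following the ν-SVM [12], Zhong and Fukushima [14] introduced ν-K-SVCR, in which the margin ρ and the tube radius ε are variables. If an optimal solution has ρ > ε, a parameter $\nu_2$ bounds the fraction of the other examples that leave the tube. The inequality ρ > ε is assumed in [14, Theorem 3.1] and is observed there on three-class data. It is natural to ask for how many classes it can hold.

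When no example may leave the tube, this is the classical problem of antipodal sets. Such a set in $R^d$ has at most $2^d$ points [5], and a strictly antipodal, even acute, set can have $2^{d-1}+1$ points [7]. Later work improves the upper bound for acute sets [8], keeps the angles away from $\pi/2$ [10], or counts antipodal pairs [11]. In all these works the slab of a pair has to contain every point. If a fraction ν may be missed, applying [5] to a random subset of $2^d+1$ points bounds the number of points only for ν up to order $8^{-d}$. A problem of similar form for balls is treated in [2]. We know of no earlier treatment for slabs.

In this article, we show that the critical fraction is exactly

$$\nu_d^*:=\frac{d}{d^2-d+1}. \tag{1}$$

Both bounds are proved for every $d\ge2$. The number $1/\nu_d^*=d-1+1/d$ also occurs in Füredi's theorem on fractional matchings [6], where equality requires a projective plane. We do not use that theorem, and our extremal sets exist in all dimensions.

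Section 2 recalls ν-K-SVCR. Section 3 proves the geometric theorem and applies it to the learning machine. Section 4 gives examples, and Section 5 concludes.

## 2 ν-K-SVCR AND SLABS

We identify examples with their images in the feature space $R^d$. Fix two of the $K$ classes. Let $x_1,\dots,x_{l_{12}}$ be their examples, labelled $y_i=\pm1$, and let $l_3$ be the number of the other examples. A *machine* consists of an affine function $g(z)=w\cdot z+b$ and numbers $\rho\ge\varepsilon\ge0$. Given $C,D>0$ and $\nu_1,\nu_2\in(0,1]$, ν-K-SVCR [14] minimizes

$$\frac12\|w\|^2+C\Big(\frac1{l_{12}}\sum_{i\le l_{12}}(\rho-y_ig(x_i))_+-\nu_1\rho\Big)+D\Big(\frac1{l_3}\sum_{i>l_{12}}(|g(x_i)|-\varepsilon)_++\nu_2\varepsilon\Big) \tag{2}$$

over all machines. An example is a *margin error* if its term in (2) is positive. We call a machine *ν-accurate* if ρ > ε, the two classes contain no margin error, and the other classes contain at most $\nu l_3$ margin errors.

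A *slab of the pair* $\{x,y\}$ is a set $\{z:|g(z)|\le1\}$, where $g$ is affine, $g(x)=1$ and $g(y)=-1$. A set *misses* the points that do not belong to it. If $x$ and $y$ are examples from the two classes of a ν-accurate machine, its tube $\{|g|\le\varepsilon\}$ lies in a slab of $\{x,y\}$.

We write $e_1,\dots,e_d$ for the coordinate vectors. Besides Ramsey's theorem, the geometric proof uses the following consequence of Haussler's packing bound [9]. If a family of subsets of a $K$-point set has VC dimension at most $v$, and any two members differ in more than $\eta K$ points, then its size is bounded in terms of $v$ and η alone. Slabs are intersections of two half-spaces, so their VC dimension is bounded in terms of $d$.

## 3 THE THRESHOLD

### 3.1 *The Formulation of the Result*

THEOREM 3.1 *Let $d\ge2$. Then the following statements hold:*

*(i). For every $K$ there is a set of $K$ points in $R^d$ in which each pair has a slab whose interior contains all but at most $d\lceil K/(d^2-d+1)\rceil$ of the other points.*

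*(ii). For every $\nu<\nu_d^*$ there is $K_0$ such that each set of $K\ge K_0$ points in $R^d$ contains a pair all of whose slabs miss more than $\nu K$ points of the set.*

### 3.2 *The Extremal Configuration*

The construction uses widely separated scales, a familiar device in discrete geometry (cf. [3, 7]).

*Proof of Theorem 3.1 (i).* Since points may be deleted, it suffices to treat $K=(d^2-d+1)n$. Put $N_0=(d-1)^2n$ and $N=d(d-1)n$. Define, in this order,

$$\begin{aligned}
&t_1=1,\qquad t_p=t_{p-1}^2/(100N)\quad(2\le p\le N_0),\\
&\tau=t_{N_0},\qquad R_s=N(16/\tau)^s\quad(1\le s\le n),\\
&t_p=t_{p-1}^2/(100R_n)\quad(N_0<p\le N).
\end{aligned}$$

Let $i(p)\in\{1,\dots,d-1\}$ be congruent to $p$ modulo $d-1$, and let $v_p=t_pe_{i(p)}+pe_d$. The configuration is the union of

$$B=\{v_p:1\le p\le N_0\},\qquad A=\{v_p:N_0<p\le N\},\qquad L=\{R_se_d:1\le s\le n\}.$$

Let $A_j$ and $B_j$ consist of the points of $A$ and $B$ with $i(p)=j$. Each of the sets

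$$A_j\cup B_j,\qquad B_j\cup L,\qquad A\cup L \tag{3}$$

has $dn$ points. For each pair we give an affine function $h$ whose values at the other points, outside one set in (3), lie strictly between its values at the pair.

For $q\le N$ and $j=i(q)$, put
$$f_q(z)=\frac{z_j}{t_q}+\frac14\sum_{i<d,\ i\ne j}z_i .$$
Then $f_q=0$ on $L$, $f_q(v_q)=1$ and $t_r/4\le f_q(v_r)\le t_r/t_q$. Moreover, $f_q(v_r)\le1/4$ unless $i(r)=j$ and $r\le q$.

*Pairs $v_p,v_q$ with $q<p$.* Let $W=N$ if $p\le N_0$ and $W=R_n$ otherwise. Put $\sigma=t_{p-1}/(10W)$ and $h(z)=f_q(z)+\sigma(z_d-p)$. Then $h(v_p)\le t_p/t_{p-1}=\sigma/10$. On $L$, and at $v_r$ with $r>p$, we have $h\ge\sigma$. For $r<p$ we have $h(v_r)\ge t_{p-1}/4-\sigma N>\sigma$. Thus $v_p$ is the unique minimum point.

Also $h(v_q)\ge9/10$, whereas $h(z)\le1/4+1/10$ whenever $f_q(z)\le1/4$ and $z_d\le W$. So the exceptions lie in $B_j\cup L$ if $p\le N_0$, and in $A_j\cup B_j$ otherwise.

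*Pairs $x\in L$, $v_q\in B_j$.* Take $h=f_q$. The exceptions lie in $B_j\cup L$.

*Pairs $x,R_se_d$, where $x\in A$ or $x=R_{s'}e_d$ with $s'<s$.* Take $h(z)=z_d/R_s+\frac14\sum_{i<d}z_i$. Then $h(R_se_d)=1$ and $h(x)\le\tau/16+\tau/400$, while $\tau/4\le h\le5/16$ on $B$. The exceptions lie in $A\cup L$. □

### 3.3 *The Properties of a System of Slabs*

In this subsection and the next, $V$ is a set of $K$ points, and one slab, missing at most $E$ points of $V$, is fixed for each pair. The word "slab" now refers only to these. Fix $\eta\in(0,1)$, and let $O(1)$ denote a quantity bounded in terms of $d$ and η. Since η is arbitrary, Theorem 3.1 (ii) follows from

$$E+\eta K\ \ge\ \nu_d^*(1-\eta)K-O(1). \tag{4}$$

We may assume that the linear parts of the slabs span the dual of $R^d$. Otherwise we factor out their common kernel. The points stay distinct, and the constant (1) only increases when the dimension drops. In dimension one, the slab of two neighbouring points misses $K-2$ points and (4) holds, so we keep $d\ge2$.

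As in Auerbach's lemma, choose $d$ slabs $S_1,\dots,S_d$ whose linear parts have the largest absolute determinant, and use their affine functions as coordinates. Then $S_j=\{|z_j|\le1\}$. By Cramer's rule, the function of every slab has the form

$$g(z)=w\cdot z+b,\qquad |w_j|\le1\quad(j=1,\dots,d). \tag{5}$$

Let β be the largest value of $|b|$. Put $I(z)=\{j:|z_j|>1\}$ and

$$P_k=\{z\in V:I(z)=\{k\}\},\qquad Q_{kl}=\{z\in V:I(z)\subseteq\{k,l\}\}.$$

LEMMA 3.2 *At most $(2d)^d$ points of $V$ have $I(z)=\emptyset$. For $t,\theta>0$, at most $2(2d)^{d-1}(1+\theta(\beta+d))$ points of $P_k$ have $t\le|z_k|\le(1+\theta)t$.*

*Proof* Divide $[-1,1]$ into $2d$ intervals of length $1/d$. The slab of a pair $x,y$ has $|w\cdot(x-y)|=2$. By (5), each resulting cell of $[-1,1]^d$ therefore contains at most one point.

For the second claim, classify the points by the sign of $z_k$ and the cell containing the other coordinates. For $x,y$ in the same class, their slab satisfies $|w_k||x_k-y_k|\ge1$ and $|w_kx_k|\le\beta+d$. Hence $|x_k-y_k|\ge t/(\beta+d)$. □

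The first claim already gives $K\le dE+O(1)$. To improve on this, we use two slabs at nearly the price of one.

Take a maximal family of slabs whose traces on $V$ differ pairwise in more than $\eta K/2$ points. It has $O(1)$ members. Colour each slab by a member nearest to it. A *couple* $Y$ is a pair of slabs of the same colour, possibly equal. We also write $Y$ for their intersection, which misses at most $E+\eta K$ points of $V$.

If $w,w'$ are the linear parts of $Y$, put

$$m_{ij}(Y)=w_iw'_j-w_jw'_i,\qquad \mu_k(Y)=\max_j|m_{kj}(Y)|,\qquad \mu(Y)=\max_k\mu_k(Y),$$

and $\kappa_k(Y)=\max(|w_k|,|w'_k|)$. Thus $\kappa_k\le1$ and $\mu\le2$. Define

$$\Delta_Y(u,u')=(w\cdot u)(w'\cdot u')-(w\cdot u')(w'\cdot u)=\sum_{i<j}m_{ij}(Y)(u_iu'_j-u_ju'_i). \tag{6}$$

We say that $Y$ is *large on* $U\subseteq V$ if both of its slabs belong to pairs from $U$ and $|\Delta_Y(u,u')|>44d^2$ for some $u,u'\in U\cup\{e_1,\dots,e_d\}$.

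LEMMA 3.3 *Suppose $\beta<2d$. Let $Y$ be a couple with $m:=|m_{kl}(Y)|>0$.*

*(i). Every $z\in Y\cap Q_{kl}$ has $|z_k|\le6d/m$ and $|z_l|\le6d\,\kappa_k(Y)/m$.*

*(ii). No couple $Z$ with $\mu_k(Z)\le m$ and $\mu(Z)\kappa_k(Y)\le m$ is large on $Y\cap Q_{kl}$.*

*Proof* Let $u,u'\in(Y\cap Q_{kl})\cup\{e_1,\dots,e_d\}$. By (5), both $w_ku_k+w_lu_l$ and $w'_ku_k+w'_lu_l$ have absolute value at most $3d$, and the same holds for $u'$. Cramer's rule and the product rule for determinants give

$$|u_k|\le\frac{6d}m,\qquad |u_l|\le\frac{6d\,\kappa_k(Y)}m,\qquad |u_ku'_l-u_lu'_k|\le\frac{18d^2}m.$$

This proves (i).

Now expand $\Delta_Z(u,u')$ by (6), recalling that $|u_j|,|u'_j|\le1$ for $j\ne k,l$. The term with indices $k,l$ is at most $18d^2$ in absolute value. The terms containing $k$ but not $l$ total at most $12d^2$, and so do those containing $l$ but not $k$. The others total at most $2d^2$. This proves (ii). □

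For $0<\gamma\le1$, a couple with functions $g,g'$ is *γ-remote* if

$$\max(|g(z)|,|g'(z)|)\ge1+\gamma\quad\text{for all }z\in R^d\text{ with }\|z\|_\infty\le1/\gamma.$$

A set $U\subseteq V$ is *$H$-tame* if the linear part $w$ of every slab satisfies $|w\cdot y|\le H^3|w\cdot x|$ whenever $x,y\in U$ and $|w\cdot x|\ge1$.

LEMMA 3.4 *Suppose $\beta<2d$. There is $M=O(1)$ with the following property. If $H\ge1$ and $U$ is an $H$-tame set of at least $M$ points, then either some couple is large on $U$, or some couple is γ-remote with $\gamma\ge1/(12dH)$.*

*Proof* Write $a=44d^2$ and suppose that no couple is large on $U$. By Ramsey's theorem, for sufficiently large $M$ there is $U_1\subseteq U$ of any prescribed size whose pairs all have slabs of one colour. We use only these slabs, any two of which form a couple.

Let $R$ be the maximum of $|w\cdot x|$ over these slabs and $x\in U_1$, attained at $w^*,x^*$. In the seminorm $\max_w|w\cdot z|$, the points of $U_1$ lie in the ball of radius $R$ and have mutual distances at least 2. Comparing volumes in the quotient normed space gives $|U_1|\le(R+1)^d$. We may therefore prescribe $|U_1|\ge13$, depending only on $d$, so large that

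$$R^{1/3}\ge144d^2(d+1)a. \tag{7}$$

Put $t(z)=w^*\cdot z$. For each slab let $\alpha=(w\cdot x^*)/t(x^*)$, so that $|\alpha|\le1$. Since its couple with $w^*$ is not large on $U$,

$$|w\cdot u-\alpha t(u)|\le a/R\le1/2\qquad(u\in U_1\cup\{e_1,\dots,e_d\}). \tag{8}$$

Apply this to the slab of $x,y\in U_1$. We get $|\alpha||t(x)-t(y)|\ge1$ and $|\alpha t(y)|\le2d+2\le3d$. Hence

$$|t(x)-t(y)|\ge\max\{1,\ |t(y)|/(3d)\}. \tag{9}$$

After changing the sign of $t$, and hence of the α's, if necessary, there are $x_1,\dots,x_6\in U_1$ whose values $t_i=t(x_i)$ satisfy $1\le t_1<\dots<t_6\le R$.

Put $\lambda=\min(R^{1/3},H)$ and $\gamma=1/(12d\lambda)$. By tameness $t_6/t_3\le\lambda^3$, so $t_{i+1}\le\lambda t_i$ for some $i\in\{3,4,5\}$. By (9),

$$t_i-t_2\ge t_i/(3d)\ge4\gamma t_{i+1}. \tag{10}$$

Let $g,g'$ belong to the pairs $\{x_1,x_2\}$ and $\{x_i,x_{i+1}\}$, with signs chosen so that $g(x_2)=g'(x_i)=1$. By (8), their coefficients satisfy $\alpha\ge1/t_{i+1}$ and $\alpha'\le-1/t_{i+1}$.

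Let $\|z\|_\infty\le1/\gamma$. By (10), either $t(z)-t_2\ge2\gamma t_{i+1}$ or $t_i-t(z)\ge2\gamma t_{i+1}$. In the first case, (8) and linearity give

$$g(z)=1+w\cdot(z-x_2)\ge1+2\gamma-\frac{(d+1)a}{\gamma R}\ge1+\gamma,$$

because $\gamma^2R\ge R^{1/3}/(144d^2)\ge(d+1)a$ by (7). In the second case the same computation gives $g'(z)\ge1+\gamma$. So this couple is γ-remote. □

We need one more observation. Suppose that $\beta<2d$, that $X$ is γ-remote, and that $z\in X$ has $|z_j|\le1/\gamma$ for all $j\ne k$. Setting $z_k$ to zero moves one of the two functions of $X$ from $[-1,1]$ to absolute value at least $1+\gamma$. For that function, $\gamma\le|w_kz_k|\le3d/\gamma$. Therefore, for fixed $k$,

$$\text{all such values }|z_k|\text{ lie in two intervals of the form }[t,\,3dt/\gamma^2],\ t>0. \tag{11}$$

### 3.4 *The Lower Bound*

*Proof of Theorem 3.1 (ii).* We prove (4). Put $J=\lceil d/\eta\rceil$ and $\gamma_0=(6d)^{-4^J}$.

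**Case 1.** *Either $\beta\ge2d$, or some couple is γ-remote with $\gamma\ge\gamma_0$.*

If $\beta\ge2d$, let $X$ be a slab with $|b|=\beta$. Points of $X\cap P_k$ satisfy $\beta-d\le|w_kz_k|\le\beta+d$. Lemma 3.2 with $\theta=2d/(\beta-d)$ gives $|X\cap P_k|=O(1)$. If $\beta<2d$, let $X$ be the remote couple. Then (11) and Lemma 3.2 give the same conclusion.

Thus all but $O(1)$ points are missed by at least two of $X,S_1,\dots,S_d$, and
$$2K\le(d+1)(E+\eta K)+O(1).$$
The inequality $2/(d+1)\ge\nu_d^*$ is equivalent to $(d-1)(d-2)\ge0$, so (4) follows.

**The choice of a scale.** Assume from now on that Case 1 does not occur. If there is no remote couple, choose $H\ge6d$ larger than $\|z\|_\infty$ for all $z\in V$.

Otherwise, fix a γ-remote couple $X$ with γ greater than half the supremum of all possible values. Then $\gamma<\gamma_0$. The numbers $H_s=\gamma^{-4^{-s}}$, $1\le s\le J$, exceed $6d$, and the intervals $(H_s,H_s^4]$ are disjoint. Each point has $d$ coordinates, so for some $H=H_s$ at most $\eta K$ points have a coordinate with absolute value in $(H,H^4]$. Also $1/(12dH)\ge2H^{-4}\ge2\gamma$.

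In both situations the second alternative of Lemma 3.4 is impossible. Hence

$$\text{on every }H\text{-tame set of at least }M\text{ points, some couple is large.} \tag{12}$$

Call a point of $V$ *retained* if it has no coordinate with absolute value in $(H,H^4]$, and *small* if $\|z\|_\infty\le H$. At least $(1-\eta)K$ points are retained. Every set of small points is $H$-tame, since $|w\cdot z|\le dH$ on it.

**Case 2.** *Some couple has $\mu\ge H^{-3}$.*

Choose $Y,k,l$ maximizing $m=|m_{kl}(Y)|$ over all couples and indices. By Lemma 3.3 (i), points of $Y\cap Q_{kl}$ have $\|z\|_\infty\le6dH^3\le H^4$. So the retained ones are small. By Lemma 3.3 (ii), no couple is large on $Y\cap Q_{kl}$, and (12) shows that it has fewer than $M$ retained points.

Every other retained point is missed by $Y$ or by some $S_j$ with $j\ne k,l$. Thus
$$(1-\eta)K-M\le(d-1)(E+\eta K).$$
Since $1/(d-1)>\nu_d^*$, (4) follows.

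**Case 3.** *Every couple has $\mu<H^{-3}$.*

For small points and coordinate vectors, (6) is at most $d^2H^{-3}H^2\le d^2$ in absolute value. By (12), fewer than $M$ points are small. If no remote couple exists, then $K<M$ and (4) is trivial. So we may assume that $X$ is defined.

Let $T_k$ be the set of retained points $z\in X$ with $|z_k|>H$ and $|z_j|\le H$ for all $j\ne k$. Call a couple $Z$ *$k$-admissible* if $\mu_k(Z)>0$ and $\kappa_k(Z)\le H^3\mu_k(Z)$. Put $M'=2(1+2\cdot4^J)M$.

*Claim. On every subset of $T_k$ with at least $M'$ points, some $k$-admissible couple is large.*

We have $H\le1/\gamma$ and $3d/\gamma^2\le H^{1+2\cdot4^J}$. By (11), the subset contains a set $U$ of $M$ points with $t\le|z_k|\le tH$ for some $t\ge1$.

This set is $H$-tame. Indeed, if $|w_k|t\le2dH$, then $|w\cdot z|\le3dH^2\le H^3$ on $U$. Otherwise $|w\cdot z|$ lies between $|w_k|t/2$ and $|w_k|t(H+1/2)$ on $U$.

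By (12), some couple $Z$ is large on $U$. Its slabs contain points of $U$, so $\kappa_k(Z)\,t\le3dH$. On the other hand, (6) gives
$$44d^2<2d\,\mu_k(Z)\,tH^2+d^2,$$
so $\mu_k(Z)\ge3d/(tH^2)$. Hence $Z$ is $k$-admissible, and the claim is proved.

For each $k$ having a $k$-admissible couple, let $Y_k$ be one with the largest $\mu_k$. Choose $l\ne k$ with $|m_{kl}(Y_k)|=\mu_k(Y_k)$, and draw an arc $k\to l$. The following hold.

- (a) If no arc leaves $k$, then $|T_k|<M'$. This follows from the claim.
- (b) If $k\to l$, every retained $z\in Y_k\cap Q_{kl}$ has $|z_l|\le H$. Indeed, Lemma 3.3 (i) gives $|z_l|\le6dH^3\le H^4$.
- (c) If $k\to l$, then $X\cap Y_k\cap Q_{kl}$ has fewer than $M+M'$ retained points.

To see (c), note from (b) that each of these points is small or belongs to $T_k$. Every $k$-admissible $Z$ satisfies $\mu_k(Z)\le\mu_k(Y_k)$ and $\mu(Z)\kappa_k(Y_k)\le\mu_k(Y_k)$. By Lemma 3.3 (ii), no such $Z$ is large on $Y_k\cap Q_{kl}$. By the claim, fewer than $M'$ of the points belong to $T_k$.

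Now form a list consisting of $X$ and $d-1$ copies of each of $S_1,\dots,S_d$. For every arc $k\to l$, replace one copy of $S_l$ by $Y_k$. This is possible because at most $d-1$ arcs enter $l$. The list has $d^2-d+1$ entries.

Let $z$ be a retained point that is neither small nor counted in (a) or (c). We show that at least $d$ entries miss $z$. Note that $I(z)\neq\emptyset$.

*Suppose $I(z)=\{j\}$.* Then $|z_j|>H$. The point is missed by the remaining copies of $S_j$ and, by (b), by all their replacements. This gives $d-1$ entries. If no arc leaves $j$, then $X$ misses $z$ by (a). Otherwise $X$ or $Y_j$ misses it by (c).

*Suppose $I(z)=\{j,k\}$.* Let $r\in\{0,1,2\}$ be the number of arcs between $j$ and $k$. At most $d-2+r$ arcs end in $j$ or $k$, so at least $d-r$ copies of $S_j$ and $S_k$ remain, and they miss $z$. If $r=1$, (c) supplies one more entry. If $r=2$, the point lies in neither $X\cap Y_j$ nor $X\cap Y_k$, by (c). It does not lie in $Y_j\cap Y_k$ either, since (b) would make it small. So two of $X,Y_j,Y_k$ miss it.

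*Suppose $|I(z)|\ge3$.* Then $d\ge3$, and at least $3(d-1)-d\ge d$ remaining copies of the $S_j$ miss $z$.

Each entry misses at most $E+\eta K$ points. Therefore

$$d\big((1-\eta)K-O(1)\big)\le(d^2-d+1)(E+\eta K),$$

which is (4). □

### 3.5 *The Connection to ν-K-SVCR*

THEOREM 3.5 *Consider training sets in $R^d$, $d\ge2$, with $K$ classes of equal size.*

*(i). If $\nu>\nu_d^*$, then for all large $K$ and every class size, some training set has a ν-accurate machine for each pair of classes.*

*(ii). If $\nu<\nu_d^*$, there is $K_1=K_1(d,\nu)$ such that no training set with $K\ge K_1$ has this property.*

*Proof* (i). Place each class at a point of the set in Theorem 3.1 (i). Use the functions of its slabs with $\rho=1$ and $\varepsilon<1$ sufficiently close to 1.

(ii). Suppose such machines exist. Choose one example uniformly and independently from each class. The chosen points are distinct because ρ > 0. By Hoeffding's inequality, the probability that a given tube misses more than $\nu K+\sqrt{2K\log K}$ representatives of the other classes is at most $K^{-4}$. So for some choice this happens for no pair. Every pair of representatives then has a slab missing at most $(\nu+o(1))K$ of them. For large $K$ this contradicts Theorem 3.1 (ii). □

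Theorem 3.5 concerns all machines, however they are trained. The next result concerns the minimizers of (2). Its construction adapts the idea of Gerencsér and Harangi [7] of moving a point inwards while lifting it into a new dimension.

THEOREM 3.6 *(i). Suppose there are $K\ge K_1(d,\nu_2)$ classes of equal size, where $\nu_2<\nu_d^*$, and let $\nu_1<1/l_{12}$. Then for some pair of classes every optimal solution of (2) has ρ = ε, whatever $C$ and $D$ are.*

*(ii). Let $m,n\ge2$ be integers, $d\ge m+\lceil\log_2m\rceil+1$, $\nu_1<1/2$ and $\nu_2\ge1/m$. There is a training set in $R^d$ with $mn$ classes of one example each such that, for each $C$ and all sufficiently small $D$, every optimal solution of (2), for every pair, is $\nu_2$-accurate.*

*Proof* Suppose an optimal solution has ρ > ε. Then ρ can be decreased slightly, and ε can be increased slightly. Neither change lowers (2), so the two classes have at most $\nu_1l_{12}$ margin errors and the others have at most $\nu_2l_3$ (cf. [14, Theorem 3.1]). If $\nu_1l_{12}<1$, the solution is thus $\nu_2$-accurate. Together with Theorem 3.5 (ii), this proves (i). For (ii), it remains to obtain ρ > ε.

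Let $r=\lceil\log_2m\rceil+1$. By [7], $R^r$ contains $2^{r-1}+1$ points any three of which form an acute triangle. Take $m$ of them, $a_1,\dots,a_m$. Let $q_i$ be a small positive multiple of some $a_k-a_i$ with $k\ne i$, so that $c_{ij}:=(a_j-a_i)\cdot q_i\in(0,1)$ for all $j\ne i$. The $i$th cluster consists of the points

$$(a_i+t^2q_i,\ te_i)\in R^r\times R^m,\qquad t\in\{\theta,\theta^2,\dots,\theta^n\}.$$

Each point is a class. Write $t_x$ for the parameter of a point $x$, and let $\theta\to0$. We examine when

$$0<(z-x)\cdot(y-x)<\|y-x\|^2 \tag{13}$$

holds for distinct points $x,y,z$.

If $x,y$ lie in cluster $i$ with $t_x<t_y$, and $z$ lies in cluster $j\ne i$, the last two expressions in (13) are $t_y^2(c_{ij}+o(1))$ and $t_y^2(1+o(1))$. So (13) holds.

Now let $x,y$ lie in different clusters $i,j$. For $z$ in a third cluster, (13) follows from acuteness. For $z$ in cluster $i$, the middle expression equals
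$$(t_z^2-t_x^2)(c_{ij}+o(1))-(t_z-t_x)t_x .$$
This is $t_z^2(c_{ij}+o(1))$ if $t_z>t_x$ and $t_x^2(1-c_{ij}+o(1))$ if $t_z<t_x$. It is positive and tends to zero, so (13) holds. Cluster $j$ is symmetric.

Fix a small θ. For every pair, (13) fails for at most $n-2<\nu_2l_3$ other points.

For the pair $x,y$, let $F(w,b,\rho)$ be (2) without its last term. We have $s_+\ge\nu_1s$, with equality only at $s=0$. Hence
$$F\ge\tfrac12\|w\|^2-\tfrac12C\nu_1\,w\cdot(x-y),$$
and the convex function $F$ has the unique minimizer given by $w=\frac12C\nu_1(x-y)$ and $g(x)=-g(y)=\rho>0$. There, (13) says that $|g(z)|<\rho$.

The last term of (2) is nonnegative, and it is $O(D)$ at this minimizer with $\varepsilon=0$. So the components $(w,b,\rho)$ of optimal solutions converge to it as $D\to0$. For small $D$ we thus have ρ > 0, and fewer than $\nu_2l_3$ other points have $|g|\ge\rho$. If ε were equal to ρ, a slight decrease of ε would lower (2). Hence ε < ρ. □

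## 4 EXAMPLES

The values in this section are exact consequences of the theorems; we report no numerical experiments.

Table 1. The critical fraction of the other examples that may leave the tube.

| $d$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| $\nu_d^*$ | 2/3 | 3/7 | 4/13 | 5/21 | 6/31 | 10/91 |

In the plane, every set of $K$ points contains two such that no strip bounded by parallel lines through them contains more than $(1/3+o(1))K$ points. The constant $1/3$ cannot be lowered.

For an integer $m\ge2$ we have $\nu_{m+1}^*<1/m<\nu_m^*$. The least dimension in which arbitrarily many classes of equal size admit $(1/m)$-accurate machines is therefore exactly $m+1$. For a tolerance of 5%, dimension 21 suffices and dimension 20 does not. With no tolerance, $K$ classes require dimension at least $\log_2K$.

The kernel $(x\cdot y)^4$ on $R^2$ has a five-dimensional feature space. Since $0.2<5/21$, it admits $0.2$-accurate machines for only boundedly many classes of equal size, wherever these are placed.

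## 5 CONCLUSION

We have determined when the one-versus-one-versus-rest structure can accommodate arbitrarily many classes in dimension $d$: the critical tolerance is $d/(d^2-d+1)$. Below it, and with no margin errors allowed in the two classes being separated, the hypothesis ρ > ε of the ν-K-SVCR theory must fail for some pair once there are enough classes of equal size.

For the minimizers of the convex training problem, Theorem 3.6 places the threshold between $\nu_d^*$ and $1/(d-\lceil\log_2d\rceil-1)$ for $d\ge6$. This determines it to first order, but we have not found its exact value. Our extremal sets are very ill-conditioned, and the bound on $K_0$ supplied by Ramsey's theorem is very large. The true size of $K_0$, and the threshold when ε/ρ is bounded away from 1, remain open.

## References

[1] C. Angulo, X. Parra and A. Català (2003). K-SVCR. A support vector machine for multi-class classification. *Neurocomputing*, **55**, 57–77.

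[2] I. Bárány, J. H. Schmerl, S. J. Sidney and J. Urrutia (1989). A combinatorial result about points and balls in Euclidean space. *Discrete & Computational Geometry*, **4**, 259–262.

[3] B. Bukh, J. Matoušek and G. Nivasch (2011). Lower bounds for weak epsilon-nets and stair-convexity. *Israel Journal of Mathematics*, **182**, 199–228.

[4] A. Daniely, S. Sabato and S. Shalev-Shwartz (2012). Multiclass learning approaches: A theoretical comparison with implications. arXiv:1205.6432.

[5] L. Danzer and B. Grünbaum (1962). Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Mathematische Zeitschrift*, **79**, 95–99.

[6] Z. Füredi (1981). Maximum degree and fractional matchings in uniform hypergraphs. *Combinatorica*, **1**, 155–162.

[7] B. Gerencsér and V. Harangi (2019). Acute sets of exponentially optimal size. *Discrete & Computational Geometry*, **62**, 775–780.

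[8] B. Gerencsér and V. Harangi (2026). An improved upper bound for acute sets. arXiv:2612.04183.

[9] D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, **69**, 217–232.

[10] A. Kupavskii and D. Zakharov (2019). The right acute angles problem? arXiv:1910.00798.

[11] E. Makai Jr., H. Martini, M. H. Nguyên, V. Soltan and I. Talata (2021). On the number of antipodal or strictly antipodal pairs of points in finite subsets of $R^d$, III. arXiv:2103.13182.

[12] B. Schölkopf, A. J. Smola, R. C. Williamson and P. L. Bartlett (2000). New support vector algorithms. *Neural Computation*, **12**, 1207–1245.

[13] P. Soberón (2024). Tverberg's theorem and multi-class support vector machines. arXiv:2404.16724.

[14] P. Zhong and M. Fukushima (2006). A new multi-class support vector algorithm. *Optimization Methods and Software*, **21**, 359–372.
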